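# Too Many Regrets — When More Sites Break Federated Causal Discovery, and Privacy Noise Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation can learn a causal network by choosing the graph whose worst regret over all sites is smallest. This rule is known to be consistent for a fixed number of sites. We ask how many sites it can bear. For Gaussian data, the BIC score and $n$ samples per site, the answer is of order $n^{(K+1)/2}\sqrt{\log n}$, where $K$ is the number of edges missing from the true network. We derive the exact limiting probability of recovery, which does not depend on the sites' parameters, and show that the rule fails by returning the complete graph. Laplace noise, usually seen as the price of privacy, postpones this collapse. Noise of scale $\lambda<1$ multiplies the exponent by $1/(1-\lambda)$, and the rule is consistent uniformly in the number of sites if and only if $\lambda>1$. We also find the sharp worst-case exponent for greedy search. For categorical data, we show that a differentially private version of the rule is uniformly consistent, while no noiseless version is, whatever score it uses.

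## 1 INTRODUCTION

Data on one causal system is often spread over many institutions that may not share it. Mian et al. (2023) proposed PERI for this situation. Each site reports a regret, the amount by which a candidate network scores worse than the site's own best network. The server looks for the network with the smallest worst-case regret, and sites that need privacy add Laplace noise to their reports.

The purpose of a federation is to include many sites. A worst case, however, is decided by the unluckiest sample, and that sample becomes more extreme as sites join. We therefore ask how many sites min-max regret can bear when every one of them follows the true network, and what the privacy noise does to this number.

The existing consistency proof cannot tell us. It needs every site to find the true network locally, and for Gaussian BIC this fails once there are many more than $\sqrt{n\log n}$ sites. We show that min-max regret lasts much longer, because a rare sample that hurts the true network hurts its incomplete competitors as well. The one exception is the complete graph, whose regret never exceeds its penalty. At a sharp threshold the output switches directly from the truth to the complete graph.

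The noise works against this failure. Taking a maximum over Laplace-perturbed regrets amounts to taking a soft maximum at temperature $\lambda$. Likelihood ratio statistics have exponential tails of rate one, so above temperature one the rare samples no longer dominate.

Sec. 2 reviews earlier work and Sec. 3 fixes the setting. Sec. 4 gives the threshold and the effect of noise. Sec. 5 treats greedy search and Sec. 6 differential privacy. We evaluate the threshold on small networks in Sec. 7 and close in Sec. 8.

## 2 RELATED WORK

Regret-based federated causal discovery was introduced by Mian et al. (2022) and shown to be consistent by Mian et al. (2023). Baldo and Assaad (2025) extend it to unknown interventions. Both consistency results fix the number of sites and concern noiseless regrets. The survey of Guo et al. (2026) lists conditions on local sample sizes among the open problems of the area. We know of no earlier recovery guarantee for the noisy rule, or for either rule with a growing number of sites.

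Min-max regret over groups is also used in supervised learning (Mo et al., 2024) and for treatment effects (Zhang et al., 2024). Mo et al. allow many groups, but bound the excess regret of a predictor. We ask for exact recovery, which turns on score differences of order $\log n$. That BIC can fail as the number of groups grows goes back to Stone (1979), and Dudley and Haughton (1997) study criteria that combine many datasets. Neither concerns a worst case.

Our treatment of noise uses two familiar ideas. One is the link between perturbed maxima and log-sum-exp (McFadden, 1974), a function that Li et al. (2021) use as a learning objective. The other is that likelihood ratios raised to a power below one are well behaved (Barron and Cover, 1991; Zhang, 2006). Private model selection on a single dataset is studied by Lei et al. (2018). Privacy noise is also known to help in adaptive data analysis (Dwork et al., 2015), through stability. The effect we describe is different and needs no adaptivity.

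## 3 PRELIMINARIES

### 3.1 Notation and Assumptions

We fix $m\ge2$ variables. A *network* is a Markov equivalence class of DAGs on them. We write $\mathcal G$ for the set of networks and $G^\bullet$ for the complete one. The true network $G^*$ has $K\ge1$ non-adjacent pairs.

There are $d$ independent sites. Site $i$ holds $n>m$ i.i.d. samples from a distribution $p_i\in\mathcal S$, where $\mathcal S$ is a fixed compact set of distributions that are Markov and faithful to $G^*$. The $p_i$ may all differ. We consider two settings.

* **Gaussian.** The $p_i$ are centered, non-degenerate Gaussians. The model of $G$ consists of all such distributions that are Markov to $G$, and $\dim G$ is the number of edges.
* **Categorical.** Each variable takes finitely many values, at least two, and $p(x)\ge p_{\min}>0$ for all $p\in\mathcal S$ and all $x$. The model of $G$ consists of the distributions that are Markov to $G$ and give every $x$ probability at least $r$, for a fixed $0<r<p_{\min}^m$. Here $\dim G$ is the usual parameter count. The floor $r$ is that of Mian et al. (2023, Lemma 4) and is needed only for privacy.

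With $\ell_i(G)$ the maximized log-likelihood at site $i$, the BIC score is
$$L_i(G)=-\ell_i(G)+\kappa\dim G,\qquad \kappa=\tfrac12\log n .$$
Logarithms are natural. Limits are for $n\to\infty$ unless stated otherwise. Constants never depend on $d$ or on the choice of $p_1,\dots,p_d\in\mathcal S$.

### 3.2 Equivalence Search

We write $G\preceq H$ if every independence implied by $H$ is implied by $G$. We write $G\lessdot H$ if inserting one edge into some DAG of $G$ gives a DAG of $H$, and then call $G$ and $H$ *neighbors*. An insertion raises the dimension by at least one.

Chickering (2002, Thm. 4) proved that whenever $G\preceq H$ there is a chain $G=G_0\lessdot\dots\lessdot G_k=H$. We let $\mathcal H=\{H:G^*\preceq H\}$ be the set of networks that contain the truth, and $J$ the number of networks $F$ with $G^*\lessdot F$.

### 3.3 Noisy Regret

The regret of site $i$ is $R_i(G)=L_i(G)-\min_F L_i(F)$. For a fixed noise scale $\lambda\ge0$, the server's objective and estimate are
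$$M(G)=\max_{i\le d}\big(R_i(G)+\lambda\xi_{i,G}\big),\qquad \widehat G=\operatorname*{argmin}_{G\in\mathcal G}M(G).$$
The $\xi_{i,G}$ have density $e^{-|x|}/2$ and are independent of each other and of the data. A network is thus queried at most once, and the answer is stored. Ties are broken by a fixed rule. Note that $\lambda$ is measured in the units of $L_i$, so rescaling the score rescales $\lambda$.

**Problem Statement.** *Determine for which $d=d(n)$ and which $\lambda$ we have $P(\widehat G=G^*)\to1$.*

## 4 MIN-MAX REGRET OVER MANY SITES

We first locate the point at which the rule fails, and then show that enough noise removes it. All proofs are in the Appendix.

### 4.1 Collapse

For $0\le\lambda<1$ define
$$\alpha_c=\frac{K+1}{2(1-\lambda)},\qquad d_n=\left(\frac{\gamma_\lambda}{J}\,n^{(K+1)/2}\sqrt{\pi\alpha_c\log n}\right)^{1/(1-\lambda)},\tag{1}$$
where $\gamma_0=1$ and $\gamma_\lambda=(1-\lambda^2)\,2^{-\lambda}(1+1/\lambda)^{-K\lambda/2}$ for $\lambda>0$. Define also
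$$\Psi_\lambda(x)=\int_0^\infty\exp\big(-u-x^{1-\lambda}u^\lambda\big)\,du .$$
This function decreases from $1$ to $0$, and $\Psi_0(x)=e^{-x}$.

**Theorem 1.** *In the Gaussian setting with $0\le\lambda<1$, uniformly over all $d\ge1$ and $p_1,\dots,p_d\in\mathcal S$,*
$$P(\widehat G=G^*)=\Psi_\lambda(d/d_n)+o(1),\qquad P(\widehat G=G^\bullet)=1-\Psi_\lambda(d/d_n)+o(1).$$
*In particular, $\widehat G$ is consistent if and only if $d/d_n\to0$.*

One might expect spurious edges to appear one at a time as sites are added. They do not, because a spurious edge can always be traded for a statistically independent one at no cost in penalty.

**Lemma 2 (Exchange).** *In the Gaussian setting let $H\in\mathcal H\setminus\{G^*,G^\bullet\}$. There is a network $F$ with as many edges as $H$ such that, at every site,*
$$L_i(H)-L_i(F)=T_i'-T_i'',$$
*where $T_i'$ and $T_i''$ are independent log-likelihood ratio statistics of two true conditional independences.*

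Some site has $T_i'\approx\log d$ while its $T_i''$ is of constant size. The worst regret of $H$ is therefore at least about $\log d$. The true network can only be outscored by paying for an extra edge, so its worst regret is about $(\log d-\kappa)_+$.

**Proposition 3.** *In the Gaussian setting let $\lambda<1$ and $d\le n^A$ for any fixed $A$. With probability tending to one, $M(G^*)<M(G)$ for all $G\notin\{G^*,G^\bullet\}$.*

This leaves the complete graph, for which $M(G^\bullet)\approx K\kappa+\lambda\log d$. Equating this with $\log d-\kappa$ gives the exponent $\alpha_c$.

### 4.2 Consistency

For $\lambda>0$ let $Z(G)=\sum_i e^{R_i(G)/\lambda}$. Let $\varphi(x)=x\log(e/x)$ for $x\le1$ and $\varphi(x)=1$ otherwise. The noisy maximum ranks networks much as $Z$ does.

**Lemma 4.** *Let $\mathcal A$ be a set of networks and $G\notin\mathcal A$. Conditionally on the data,*
$$P\Big(M(G)\ge\min_{H\in\mathcal A}M(H)\Big)\le\varphi\Big(\sum_{H\in\mathcal A}\frac{Z(G)}{Z(H)}\Big).$$

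This yields a finite-sample guarantee that needs none of the assumptions of Sec. 3.1.

**Theorem 5.** *For any finite set of candidates containing $G^*$, any scores $L_i$, any joint distribution of the local datasets and any $\lambda>0$,*
$$P(\widehat G\ne G^*)\le\varphi(2\omega),\qquad \omega=\frac1d\sum_{i=1}^d\sum_{F\ne G^*}\mathbb E\,e^{(L_i(G^*)-L_i(F))/\lambda}.$$

Although the server takes a maximum over sites, the bound involves only an average over them. For BIC this average is small as soon as $\lambda>1$.

**Corollary 6.** *In both settings, if $\lambda>1$, then*
$$\sup_{d\ge1}\ \sup_{p_1,\dots,p_d}P(\widehat G\ne G^*)=O\big(n^{-1/(2\lambda)}\log n\big).$$
*In the Gaussian setting this order is attained at $d=1$. If instead $\lambda\le1$ in the Gaussian setting, then for every fixed $n$ we have $P(\widehat G=G^\bullet)\to1$ as $d\to\infty$.*

For Gaussian data the rule is hence consistent uniformly in $d$ exactly when $\lambda>1$. In that case no federation does more than a constant factor worse than a single noisy site.

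## 5 THE PRACTICAL ALGORITHM

PERI does not minimize $M$ exhaustively. It alternates greedy insertions and deletions until it reaches a *local minimum*, a network none of whose neighbors has strictly smaller $M$.

**Theorem 7.** *In both settings there is a $c>0$ such that, with probability tending to one, $G^*$ is the only local minimum of $M$ whenever*

1. *$\lambda<1$ and $d\le n^\alpha$ for a fixed $\alpha<1/(1-\lambda)$, or*
2. *$\lambda>1$ and $d\le e^{cn}$.*

In these cases greedy search succeeds from every starting point. The exponent in the first case cannot be improved.

**Proposition 8.** *Let $\lambda<1$ and $d=\lceil n^\alpha\rceil$ with $\alpha>1/(1-\lambda)$. With probability tending to one, $G^*$ is not a local minimum in either of the following cases:*

1. *the data is Gaussian and $K=1$;*
2. *the variables are independent and uniform, two of them binary and all others four-valued.*

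Without noise, then, greedy search tolerates about as many sites as each site has samples, in the worst case over networks. With $\lambda>1$ it tolerates exponentially many. The second example shows that sparsity gives no protection for categorical data, since the empty graph fails at the same exponent for every $m$.

## 6 PRIVACY AS A SOURCE OF CONSISTENCY

Noise of a given scale is private only if the regrets have bounded sensitivity. Gaussian regrets do not, but the floor $r$ ensures it in the categorical setting. We call two datasets adjacent if they differ by the replacement of one record, and we account for all queries.

**Corollary 9.** *In the categorical setting let $0<\epsilon\le1$ and $\lambda=2|\mathcal G|\log(1/r)/\epsilon$. The entire transcript of each site is $\epsilon$-differentially private, and $\widehat G$ is consistent uniformly in $d$. Greedy search is consistent for $d\le e^{cn}$.*

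One may try to obtain the same uniformity without noise by letting the penalty grow with $d$, in the manner of Foster and George (1994). No such correction works.

**Proposition 10.** *Let the data be categorical and $\lambda=0$. Let all sites use the same score, which may be arbitrary and may depend on $n$ and $d$. Let $p,p'$ have full support and be Markov and faithful to networks $G\ne G'$. Then for every $n$,*
$$\limsup_{d\to\infty}\big[P_p(\widehat G=G)+P_{p'}(\widehat G=G')\big]\le1,$$
*where the subscript is the distribution at all sites.*

## 7 EVALUATION

Table 1 evaluates Eq. (1) for all incomplete networks on three variables. The entries are values of the asymptotic formula, not simulation results.

**Table 1:** Critical number of sites $d_n$ for Gaussian data with $n=100$.

| True network | $K$ | $J$ | $\lambda=0$ | $\lambda=1/2$ |
|---|---|---|---|---|
| two edges | 1 | 1 | $3.8\cdot10^2$ | $4.7\cdot10^4$ |
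| one edge | 2 | 4 | $1.2\cdot10^3$ | $2.5\cdot10^5$ |
| no edge | 3 | 3 | $1.8\cdot10^4$ | $3.5\cdot10^7$ |

For a nearly complete network, the threshold lies at a few hundred small sites. For a sparse Gaussian network on many variables it is beyond any real federation, and Thm. 1 becomes a strong robustness guarantee.

## 8 DISCUSSION AND CONCLUSION

We determined how many sites min-max regret can bear under Gaussian BIC, and showed that Laplace noise raises this number and, above scale one, removes the limit.

The benefit comes from the exponential tail of the noise. Gaussian noise of fixed variance moves each $M(G)$ by only $O_P(1+\sqrt{\log d})$, so it leaves the critical exponent at $(K+1)/2$. A server that does not need privacy, and is willing to give up the maximum, can minimize $Z$ directly. The proof of Thm. 5 bounds the error of that rule by $2\omega$.

Our asymptotic results fix $m$ and assume that sites compute their regrets exactly. The privacy accounting in Cor. 9 is conservative and gives a slow rate. For categorical data and for greedy search we found the worst-case exponent, but not the exponent of each network. Greedy search can outlast exact minimization. By Prop. 3 it stays at an empty Gaussian truth on $m\ge3$ variables for every polynomial $d$, even when the global minimum is the complete graph. Which networks are protected in this way remains open.

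# Appendix

## A PROOFS AND FORMAL RESULTS

To prove a claim that is uniform in $d$ and the $p_i$, we let these depend arbitrarily on $n$ and pass to a subsequence along which $\log d/\log n\to\alpha\in[0,\infty]$. The positive constants $c,C$ may change from line to line. For $H\in\mathcal H$ we put $k_H=\dim H-\dim G^*$. By Chickering's theorem, $k_H\ge1$ unless $H=G^*$.

### A.1 Auxiliary results

In the Gaussian setting, inserting $a\to b$ into a DAG in which $b$ has parents $S$ raises the log-likelihood by
$$T(a,b\mid S)=-\tfrac n2\log(1-\hat\rho^2),$$
where $\hat\rho$ is the uncentered sample partial correlation of $X_a$ and $X_b$ given $X_S$. We call this statistic *null* if $X_a\perp X_b\mid X_S$. The next lemma is classical (Anderson, 2003).

**Lemma 11.**

*(a) A null statistic with $|S|=s$ has density*
$$f(t)=c_n\,e^{-(1-(s+1)/n)t}\big[\pi\tfrac n2(1-e^{-2t/n})\big]^{-1/2},\qquad c_n\to1.$$
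*Every statistic is stochastically at least as large as a null one with the same $s$.*

*(b) Let the distribution be Markov to a DAG, and fix a topological order. For each node $b$, list its non-parent predecessors as $a_1,a_2,\dots$ in any order. The statistics $T(a_j,b\mid \mathrm{pa}(b),a_1,\dots,a_{j-1})$, over all $b$ and $j$, are null and mutually independent.*

*Proof.* For (b), condition on the data columns of the predecessors of $b$. Column $b$ is a combination of its $s$ parent columns plus a multiple of a standard normal vector $z\in\mathbb R^n$. Write $z$ in an orthonormal basis obtained by Gram–Schmidt from the parent columns followed by $a_1,a_2,\dots$. The $j$-th statistic then has
$$1-\hat\rho^2=\sum_{l>s+j}z_l^2\Big/\sum_{l\ge s+j}z_l^2 .$$
These ratios are independent $\mathrm{Beta}(\frac{n-s-j}2,\frac12)$ variables, whatever the conditioning. The statistics of earlier nodes are functions of the conditioning columns, so (b) follows.

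For (a), condition on the columns $S\cup\{a\}$. The same formula holds with $j=1$ and with $z_{s+1}$ shifted by an amount that is zero in the null case. A shift increases $z_{s+1}^2$ stochastically. A change of variables and Stirling's formula give $f$. □

Put $g(t)=e^{-t}/\sqrt{\pi t}$. Since $xe^{-x}\le1-e^{-x}\le x$ and $s\le m-2$, we have $c_ng(t)\le f(t)\le c_ne^{mt/n}g(t)$. A null statistic therefore satisfies
$$\mathbb Ee^{\theta T}\to(1-\theta)^{-1/2}\ \ \text{for }\theta<1,\qquad P(T>t)\sim g(t)\ \ \text{if }t\to\infty,\ t=O(\log n).\tag{2}$$
For each $\theta\in(0,1)$, it also satisfies $P(T>t)\ge ce^{-t/\theta}$ for all $t\ge0$.

In the Gaussian setting let $\Lambda_i=\ell_i(G^\bullet)-\ell_i(G^*)$. By Lemma 11(b) this is a sum of $K$ independent null statistics. In the categorical setting let $\Lambda_i=n\,\mathrm{KL}(\hat p_i\|p_i)$, where $\hat p_i$ is the empirical distribution.

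**Lemma 12.** *In both settings there are $c_0>0$ and events $\mathcal E_i$ with $P(\mathcal E_i^c)\le Ce^{-c_0n}$ such that, for large $n$:*

*(a) $\ell_i(F)-\ell_i(G^*)\le\Lambda_i$ for all $F$, and $\mathbb Ee^{\theta\Lambda_i}=O(1)$ for each $\theta<1$.*

*(b) On $\mathcal E_i$, every $G\notin\mathcal H$ has $L_i(G)\ge L_i(G^*)+c_0n$.*

*(c) Every $G\notin\mathcal H$ has a neighbor $G'$, the same for all sites, with $L_i(G')\le L_i(G)-c_0n$ on $\mathcal E_i$.*

*Proof.* In the Gaussian setting, (a) follows from $\ell_i(F)\le\ell_i(G^\bullet)$ and (2). In the categorical setting the inequality holds because $p_i$ lies in the model of $G^*$. The moment bound is Agrawal (2020, Thm. I.3): on an alphabet of size $k$, $\mathbb Ee^{\theta n\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$.

Let $\delta_G(p)=\mathrm{KL}\big(p\,\|\prod_jp(x_j\mid x_{\mathrm{pa}(j)})\big)$, with parents taken in a DAG of $G$. This function is continuous near $\mathcal S$. In the Gaussian setting let $\hat p_i$ be the centered Gaussian with the sample second moments. Up to a term free of $G$, we have $\ell_i(G)=-n\delta_G(\hat p_i)$ whenever $\hat p_i$ is close to $\mathcal S$. In the categorical setting this uses $r<p_{\min}^m$, which makes the floor inactive.

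On $\mathcal S$ we have $\delta_{G^*}=0$, and by faithfulness $\delta_G>0$ for $G\notin\mathcal H$. For such $G$ we argue as Chickering and Meek (2002). Take a DAG of $G$ and a topological order. Some node $b$ is not d-separated in $G^*$ from its non-parent predecessors by its parent set $S$. It is then d-connected to one of them, say $a$. Let $G'$ result from inserting $a\to b$. By faithfulness, $\delta_G-\delta_{G'}=I(X_a;X_b\mid X_S)>0$ throughout $\mathcal S$.

By compactness these gaps stay bounded away from zero within some distance $\eta$ of $\mathcal S$, measured between covariance matrices or probability vectors. Let $\mathcal E_i$ be the event that $\hat p_i$ is within $\eta$ of $p_i$. It fails with exponentially small probability, and all penalties are $O(\log n)$. This proves (b) and (c). □

By (b), on $\mathcal E_i$ the regret of $H\in\mathcal H$ equals
$$R_i^\circ(H)=\max_{F\in\mathcal H}\big[\ell_i(F)-\ell_i(H)+(k_H-k_F)\kappa\big].$$
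Separating $F=G^*$ from the other terms, and using (a) and $\ell_i(H)\ge\ell_i(G^*)$, gives
$$k_H\kappa-\Lambda_i\ \le\ R_i^\circ(H)\ \le\ k_H\kappa+(\Lambda_i-\kappa)_+ .\tag{3}$$
If $d\le e^{c_0n/2}$, all $\mathcal E_i$ hold together with probability tending to one.

**Lemma 13.** *Let $\lambda\le1$ and $\theta\in(0,1)$, and let the $\xi_i$ be independent standard Laplace variables, independent of the data.*

*(a) For any functions $V_i$ of the data, $\max_i(V_i+\lambda\xi_i)\ge\max_iV_i-O_P(1)$.*

*(b) Both $\max_i\lambda\xi_i$ and $\max_i(\lambda\xi_i-\Lambda_i)$ equal $\lambda\log d+O_P(1)$.*

*(c) $\max_i(\Lambda_i+\lambda\xi_i)\le\theta^{-1}\log d+O_P(1)$.*

*(d) In the Gaussian setting, $\max_iT_i(a,b\mid S)\ge\theta\log d-O_P(1)$.*

*Proof.* For (a), evaluate at the index that maximizes $V_i$. The noise at that index is standard Laplace. For (b), we have $\max_i\xi_i=\log d+O_P(1)$, and $\Lambda_i\ge0$ is $O_P(1)$ at the index that maximizes $\xi_i$. Part (c) follows from $\mathbb Ee^{\theta(\Lambda_i+\lambda\xi_i)}=O(1)$ and a union bound. Part (d) follows from independence of the sites and $P(T_i>t)\ge ce^{-t/\theta}$. □

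Let $\lambda<1$ and $\alpha<\infty$. Combining (3) with Lemma 13 and letting $\theta\uparrow1$, we get for all $H\in\mathcal H$
$$\frac{k_H}2+\lambda\alpha-o_P(1)\ \le\ \frac{M(H)}{\log n}\ \le\ \frac{k_H}2+\max\Big(\lambda\alpha,\ \alpha-\frac12\Big)+o_P(1).\tag{4}$$

### A.2 Collapse

**Proof of Lemma 2.** By Chickering's theorem there is a DAG $D$, with class in $\mathcal H$, such that inserting some edge $a\to b$ gives a DAG of $H$. Fix a topological order of the latter. Let $S$ be the parents of $b$ in $D$, and put $T''=T(a,b\mid S)=\ell(H)-\ell(D)$. Since $H$ is incomplete, it has a non-adjacent pair.

Suppose some non-adjacent pair has a later node $b'\ne b$, with earlier node $a'$. Let $F$ be $D$ with $a'\to b'$ inserted. Then $\ell(F)-\ell(H)=T'-T''$ with $T'=T(a',b'\mid\mathrm{pa}(b'))$. Lemma 11(b), applied to $D$, shows that $T'$ and $T''$ are null and independent.

Otherwise every non-adjacent pair of $D$ has later node $b$. Let $a=a_1,\dots,a_q$ be the earlier nodes of these pairs, so that $q\ge2$. Put $T_j=T(a_j,b\mid S,a_1,\dots,a_{j-1})$. These statistics are null and independent, and
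$$\ell(G^\bullet)-\ell(H)=T_2+\dots+T_q .$$
Now order the variables as $S,a_1,\dots,a_{q-1},b$, followed by the rest. Let $F$ contain all forward edges except $a_j\to b$ for $j<q$. Like $H$, it lacks $q-1$ edges, and
$$\ell(G^\bullet)-\ell(F)=T_1+\dots+T_{q-1}.$$
Hence $\ell(F)-\ell(H)=T_q-T_1$. In both cases the penalties of $F$ and $H$ cancel. □

**Proof of Proposition 3.** By (4), $M(G^*)/\log n\le\max(\lambda\alpha,\alpha-\frac12)+o_P(1)$. For $G\notin\mathcal H$, Lemma 12(b) at the first site gives $M(G)\ge c_0n-O_P(1)$.

For $H\in\mathcal H\setminus\{G^*,G^\bullet\}$, Lemma 2 gives $R_i(H)\ge T_i'-T_i''$. The index that maximizes $T_i'$ is independent of all the $T_i''$ and of the noise. Lemma 13(d) therefore gives $M(H)/\log n\ge\alpha-o_P(1)$. Together with (4),
$$M(H)/\log n\ge\max(\lambda\alpha+\tfrac12,\ \alpha)-o_P(1),$$
which exceeds the bound for $G^*$ by $\frac12-o_P(1)$. □

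At the threshold we need the exact tail of the noisy regret of the truth.

**Lemma 14.** *In the Gaussian setting let $\lambda<1$ and $t/\log n\to\alpha_c$. Uniformly in $p_i\in\mathcal S$,*
$$P\big(R_i^\circ(G^*)+\lambda\xi>t-\kappa\big)=(1+o(1))\,\frac{J\,g(t)}{1-\lambda^2}.$$

*Proof.* Note that $g(t)=n^{-\alpha_c+o(1)}$. The event is the union over $F\in\mathcal H$ of
$$B_F=\{\ell(F)-\ell(G^*)+\lambda\xi>t+(k_F-1)\kappa\}.$$

*Step 1: networks with $k_F\ne1$ are negligible.* We have $(t-\kappa)/\log n\to K/2+\lambda\alpha_c$. Hence $P(B_{G^*})$ is $n^{-\alpha_c-K/(2\lambda)+o(1)}$ for $\lambda>0$, and eventually zero for $\lambda=0$. For $k_F\ge2$, Lemma 12(a) gives $P(B_F)\le Ce^{-\theta(t+\kappa)}$ for any $\theta\in(0,1)$. This is $o(g(t))$ for $\theta$ close to one.

*Step 2: single insertions.* The networks with $k_F=1$ are the $J$ networks with $G^*\lessdot F$. For each of them, $T=\ell(F)-\ell(G^*)$ is a null statistic. By (2) and dominated convergence,
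$$P\big(T+\lambda\xi>t,\ |\lambda\xi|\le t/2\big)\big/g(t)\to\mathbb Ee^{\lambda\xi}=1/(1-\lambda^2).$$
The range $\lambda\xi<-t/2$ contributes at most $P(T>3t/2)=o(g(t))$. For $\lambda>0$, the range $\lambda\xi>t/2$ contributes at most
$$C\,\mathbb E\big[e^{-\theta(t-\lambda\xi)};\ \lambda\xi>t/2\big]\le Ce^{-(\theta+1/\lambda)t/2}.$$
This is $o(g(t))$ if we choose $\theta<1$ with $\theta+1/\lambda>2$. So $P(B_F)\sim g(t)/(1-\lambda^2)$.

By the Bonferroni inequalities, it remains to show $P(B_F\cap B_{F'})=o(g(t))$ for distinct single insertions $F,F'$.

*Step 3: distinct insertions are not perfectly correlated.* Let the statistic of $F$ be $T=T(a,b\mid S)$, where $S$ is the parent set of $b$ in a DAG of $G^*$. Let $w_a,w_b$ be the standardized population residuals of $X_a,X_b$ on $X_S$. The quadratic form $Q=w_aw_b$ has mean zero and variance one. Define $T'$ and $Q'$ from $F'$ in the same way.

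The form $Q$ determines its two linear factors up to scale and order. The variables that occur in these factors are exactly $S\cup\{a,b\}$, since by faithfulness every parent occurs in $w_b$. Among these variables, $S$ consists of those uncorrelated with both factors. So $Q=\pm Q'$ would force the same $S$ and $\{a,b\}$, and hence $\ell(F)=\ell(F')$ on every dataset. The two Gaussian models would coincide, giving $F=F'$. By compactness of $\mathcal S$, we conclude that $|\mathrm{corr}(Q,Q')|\le\rho_0$ for some $\rho_0<1$.

*Step 4: intersections are negligible.* Let $\bar Q,\bar Q'$ be the sample means, and let $\Delta$ be the norm of the error in the sample covariance. Replacing $X_a,X_b$ by $w_a,w_b$ leaves $\hat\rho$ unchanged, and these residuals are uncorrelated with $X_S$. Hence $\hat\rho=\bar Q+O(\Delta^2)$ and $\bar Q=O(\Delta)$ for small $\Delta$. Outside an event of probability $Ce^{-cn^{1/5}}$ we have $\Delta\le n^{-2/5}$. There $T=\frac n2\bar Q^2+o(1)$, and likewise for $T'$.

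If both statistics exceed $u\ge1$, one of $\sqrt n\,|\bar Q\pm\bar Q'|$ therefore exceeds $z=\sqrt{8(u-1)}$. The variables $Q\pm Q'$ are uniformly sub-exponential, with variance at most $v=2(1+\rho_0)$. Their cumulant generating functions are thus at most $vy^2/2+C|y|^3$ for small $|y|$. Chernoff's bound gives probability at most $2\exp(-z^2/(2v)+Cz^3/\sqrt n)$ for each sign. Hence
$$P(\min(T,T')>u)\le Ce^{-2u/(1+\rho_0)}\qquad\text{for }0\le u\le2t .$$
Choose $\theta>1$ with $\theta<2/(1+\rho_0)$ and $\theta\lambda<1$. Then $\mathbb E\exp\big(\theta[\min(T,T',2t)+\lambda\xi]\big)=O(1)$, and so
$$P(B_F\cap B_{F'})\le Ce^{-\theta t}+P(T>2t)=o(g(t)).\qquad\square$$

**Proof of Theorem 1.** Pass to a further subsequence with $d/d_n\to x\in[0,\infty]$. Since $\log d_n\sim\alpha_c\log n$, we have $x=0$ if $\alpha<\alpha_c$, and $x=\infty$ if $\alpha>\alpha_c$.

*Case $\alpha=\infty$.* On every dataset $R_i(G^\bullet)\le\binom m2\kappa$, so
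$$M(G^\bullet)\le\tbinom m2\kappa+\lambda\log d+O_P(1).\tag{5}$$
Every incomplete $G$ admits an insertion, so $R_i(G)\ge T_i-\kappa$ for the statistic $T_i$ of that insertion. By Lemma 13(a),
$$M(G)\ge\max_iT_i-\kappa-O_P(1).\tag{6}$$
Here $\kappa=o(\log d)$. Lemma 13(d) with $\theta>\lambda$ shows that $P(\widehat G=G^\bullet)\to1$.

From now on $\alpha<\infty$. By Prop. 3 we only need to compare $G^*$ with $G^\bullet$, and we may replace $R_i$ by $R_i^\circ$. Separating $F=G^*$ in the definition of $R_i^\circ$ gives
$$-\Lambda_i\le R_i^\circ(G^\bullet)-K\kappa\le\max(-\Lambda_i,-\kappa)\le0.\tag{7}$$

*Case $\alpha\ne\alpha_c$.* By (7) and Lemma 13(b), $M(G^\bullet)/\log n\to K/2+\lambda\alpha$ in probability. By (4), (6) and Lemma 13(d), $M(G^*)/\log n\to\max(\lambda\alpha,\alpha-\frac12)$. The second limit is smaller than the first if $\alpha<\alpha_c$, and larger if $\alpha>\alpha_c$.

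*Case $\alpha=\alpha_c$.* For $\lambda>0$ put $\mu=(1+1/\lambda)^{-K/2}$ and $\tau=K\kappa+\lambda\log(d\mu/2)$. For $\lambda=0$ put $\tau=K\kappa$. In both cases $(\tau+\kappa)/\log n\to\alpha_c$.

For fixed $y$, let $u_i$ be the probability that the noisy regret of $G^*$ at site $i$ exceeds $\tau+y$. Lemma 14 with $t=\tau+\kappa+y$ gives $\max_iu_i\to0$ and, by (1),
$$\sum_iu_i=(1+o(1))\,(d/d_n)^{1-\lambda}e^{-y}.$$
By independence of the sites,
$$P(M(G^*)\le\tau+y)\to\exp(-x^{1-\lambda}e^{-y}).\tag{8}$$

Let $\lambda=0$. The $\Lambda_i$ are i.i.d. and converge in law to $\mathrm{Gamma}(K/2)$, so $\min_i\Lambda_i\to0$ in probability. By (7), $M(G^\bullet)=\tau+o_P(1)$, and (8) gives $P(\widehat G=G^*)\to e^{-x}$.

Let $\lambda>0$. For fixed $z$, let $v_i$ be the probability that the noisy regret of $G^\bullet$ at site $i$ exceeds $\tau+z$. For large $n$ this level lies above $K\kappa$. The exact Laplace tail, (7) and (2) then give
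$$v_i=\frac{e^{-z/\lambda}}{d\mu}\,\mathbb Ee^{(R_i^\circ(G^\bullet)-K\kappa)/\lambda}=(1+o(1))\frac{e^{-z/\lambda}}d .$$
Thus $M(G^\bullet)-\tau$ converges in law to $-\lambda\log U$, where $U$ is standard exponential. If $x=0$ or $x=\infty$, then (8) shows that $M(G^*)-\tau$ tends to $-\infty$ or $+\infty$ respectively, and we are done.

Let $0<x<\infty$. The exceedance for $G^\bullet$ requires $\lambda\xi_{i,G^\bullet}>\tau+z-K\kappa$. This event has probability $O(1/d)$ and is independent of the exceedance for $G^*$. Both exceedances therefore occur at site $i$ with probability $O(u_i/d)$, and
$$P\big(M(G^*)\le\tau+y,\ M(G^\bullet)\le\tau+z\big)\to\exp\big(-x^{1-\lambda}e^{-y}-e^{-z/\lambda}\big).$$
The two limits are independent and continuous. Hence $P(\widehat G=G^*)\to\mathbb E\exp(-x^{1-\lambda}U^\lambda)=\Psi_\lambda(x)$. □

### A.3 Consistency

**Proof of Lemma 4.** For all real $x$ we have $P(\xi\ge x)\le e^{-x}/2$. A union bound gives
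$$P(M(G)\ge y)\le\tfrac12Z(G)e^{-y/\lambda}.$$
For the lower tail put $w_i=e^{(R_i(H)-y)/\lambda}$. The probability that site $i$ reports at most $y$ for $H$ is $1-w_i/2$ if $w_i\le1$, and $1/(2w_i)$ otherwise. In both cases it is at most $1/(1+w_i/2)$. Since $\prod_i(1+w_i/2)\ge\sum_iw_i/2$,
$$P(M(H)\le y)\le2e^{y/\lambda}/Z(H).$$
Let $V=\frac12Z(G)\exp(-\min_{H\in\mathcal A}M(H)/\lambda)$, and let $\rho$ be the argument of $\varphi$ in the lemma. The lower tail bound gives $P(V\ge u)\le\rho/u$. The noise for $G$ is independent of $V$, so by the upper tail bound the probability in question is at most
$$\mathbb E\min(1,V)\le\int_0^1\min(1,\rho/u)\,du=\varphi(\rho).\qquad\square$$

**Proof of Theorem 5.** Put $D_i(F)=L_i(F)-L_i(G^*)$ and $W=\frac1d\sum_i\sum_{F\ne G^*}e^{-D_i(F)/\lambda}$, so that $\mathbb EW=\omega$. First,
$$Z(G^*)=\sum_i\max_Fe^{-D_i(F)/\lambda}\le d(1+W).$$
Second, $R_i(H)\ge D_i(H)$, so Cauchy–Schwarz gives $1/Z(H)\le d^{-2}\sum_ie^{-D_i(H)/\lambda}$. Together,
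$$\sum_{H\ne G^*}Z(G^*)/Z(H)\le(1+W)W .$$
The function $\varphi$ is nondecreasing and equals one from $1$ on, so $\varphi((1+W)W)\le\varphi(2W)$. It is also concave. Lemma 4 and Jensen's inequality finish the proof. □

**Proof of Corollary 6.** Let $\lambda>1$. For $F\in\mathcal H\setminus\{G^*\}$ we have $D_i(F)\ge\kappa-\Lambda_i$. Lemma 12(a) then gives $\mathbb Ee^{-D_i(F)/\lambda}=O(n^{-1/(2\lambda)})$.

For $F\notin\mathcal H$ we have $D_i(F)\ge c_0n$ on $\mathcal E_i$, and always $D_i(F)\ge-\Lambda_i-\kappa\dim G^*$. Hölder's inequality on $\mathcal E_i^c$, with an exponent in $(1,\lambda)$, gives $\mathbb Ee^{-D_i(F)/\lambda}=O(e^{-cn})$. So $\omega=O(n^{-1/(2\lambda)})$, and Thm. 5 gives the upper bound.

For tightness take Gaussian data, $d=1$ and $G^*\lessdot F$. Since $R_1(F)-R_1(G^*)\le\kappa$, the error probability is at least
$$P\big(\lambda(\xi_{1,G^*}-\xi_{1,F})>\kappa\big)=\tfrac12\Big(1+\frac{\kappa}{2\lambda}\Big)e^{-\kappa/\lambda},$$
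which has the stated order.

Finally let $\lambda\le1$ and fix $n$. Lemma 11(a) gives $P(T>t)\ge ce^{-(1-1/n)t}$ for every statistic, with $c$ now depending on $n$. Thus $\max_iT_i\ge\frac n{n-1}\log d-O_P(1)$ as $d\to\infty$. Since $\frac n{n-1}>\lambda$, comparing (5) with (6) shows that $P(\widehat G=G^\bullet)\to1$. □

### A.4 Greedy search

**Proof of Theorem 7.** Take $c=c_0/2$ and work on the event that all $\mathcal E_i$ hold. A global minimum is a local one, so it suffices to find a strictly better neighbor for every network other than $G^*$.

For $G\notin\mathcal H$, Lemma 12(c) gives a neighbor with $R_i(G')\le R_i(G)-c_0n$ at all sites. This settles $\lambda=0$. For $\lambda>0$ it gives $Z(G')/Z(G)\le e^{-c_0n/\lambda}$, and Lemma 4 applies.

For $H\in\mathcal H\setminus\{G^*\}$, Chickering's theorem gives $H'\in\mathcal H$ with $H'\lessdot H$, so that $k_{H'}\le k_H-1$. In case 1, (4) yields
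$$\frac{M(H)-M(H')}{\log n}\ge\min\big(\tfrac12,\ 1-(1-\lambda)\alpha\big)-o_P(1),$$
and the minimum is positive.

In case 2 let $V=\frac1d\sum_ie^{\Lambda_i/\lambda}$, which is $O_P(1)$ by Lemma 12(a). By (3), $Z(H')\le d\,e^{k_{H'}\kappa/\lambda}V$. By (3) and Cauchy–Schwarz, $Z(H)\ge d\,e^{k_H\kappa/\lambda}/V$. So $Z(H')/Z(H)\le e^{-\kappa/\lambda}V^2\to0$ in probability, and Lemma 4 applies again. □

**Proof of Proposition 8.** In case 1 we have $\alpha_c=1/(1-\lambda)$, and $G^\bullet$ is a neighbor of $G^*$. The proof of Thm. 1 shows that it is strictly better with probability tending to one.

In case 2, $G^*$ is empty. Let $H$ consist of the single edge between the binary variables $X_1,X_2$, so that $k_H=1$. Every network other than $G^*$ and $H$ has an edge at a four-valued variable, and thus $k_F\ge3$. Hence $R_i(H)\le\max(\kappa,\Lambda_i-2\kappa)$, and Lemma 13 gives
$$M(H)/\log n\le\max(\tfrac12+\lambda\alpha,\ \alpha-1)+o_P(1).$$

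Code $X_1,X_2$ as $\pm1$, and let $A_i,B_i,B_i'$ be the sample means of $X_1X_2$, $X_1$ and $X_2$ at site $i$. On $\mathcal E_i$, the gain $\ell_i(H)-\ell_i(G^*)$ is $n$ times the empirical mutual information. By Pinsker's inequality it is at least $\frac n2(A_i-B_iB_i')^2$. By Hoeffding's inequality, $|B_iB_i'|\le n^{-4/5}$ at all sites with probability tending to one.

Each $A_i$ is a mean of $n$ fair signs, so binomial moderate deviations give $P(\frac n2A_i^2\ge\alpha'\log n)=n^{-\alpha'+o(1)}$. For each $0<\alpha'<\alpha$, some site therefore reaches this level with probability tending to one. By Lemma 13(a),
$$M(G^*)/\log n\ge\alpha-\tfrac12-o_P(1).$$
This exceeds the bound for the neighbor $H$, because $(1-\lambda)\alpha>1$. □

### A.5 Privacy

**Proof of Corollary 9.** Every distribution in every model has probabilities in $[r,1]$. Replacing one record therefore changes each $L_i(G)$, and also their minimum, by at most $\log(1/r)$. Each regret changes by at most $2\log(1/r)$, so the vector of all regrets has $\ell_1$-sensitivity at most $2|\mathcal G|\log(1/r)$.

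Adding Laplace noise of scale $\lambda$ to this vector is $\epsilon$-differentially private (Dwork et al., 2006), and the transcript is obtained by post-processing. Since $r<1/4$, we have $\lambda>1$. Cor. 6 and Thm. 7 give the remaining claims. □

**Proof of Proposition 10.** For fixed $n$ there are finitely many possible datasets, and each has positive probability under both $p$ and $p'$. As $d\to\infty$, with probability tending to one every dataset occurs at some site. On that event $M(F)$ is the largest regret of $F$ over all possible datasets, for every $F$. So $\widehat G$ equals a network that depends only on $n$, $d$ and the score. This network cannot be both $G$ and $G'$. □
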